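# Computing Asymptotically Optimal Weights for the Generalized Functional Linear Model: Why Nesting Matters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-validation model averaging for the generalized functional linear model defines its weights as the global minimizer of a criterion that need not be convex. We ask whether asymptotically optimal weights can be computed. We consider fixed designs with bounded responses, a strictly concave quasi-likelihood, and true and pseudo-true linear predictors bounded by a constant $B$. For nested candidates, we give a polynomial-time rule that is asymptotically optimal under uniform approximation conditions of the kind used to justify the global minimizer. The number of candidates may diverge, and the optimal average loss may tend to zero. For the logistic link, under the same conditions, every stationary point is asymptotically optimal if $B\le 2\log\{(1+\sqrt5)/2\}$. For every larger $B$, we prove three worst-case results. A local minimizer can fail with two nested candidates. Global minimization is NP-hard under randomized reductions, even for nested candidates. Without nesting, no polynomial-time weight rule is always asymptotically optimal, unless the randomized exponential time hypothesis fails.

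**Keywords:** generalized functional linear model; model averaging; nested models; asymptotic optimality; computational complexity

## 1. Introduction

The generalized functional linear model (GFLM) relates a scalar response to a curve through a link function. It is commonly fitted on the leading scores from functional principal component analysis (FPCA), so different truncation levels give nested candidate models. Zhang and Zou (2020) averaged these candidates on the link scale and chose the weights by leave-one-out cross-validation with squared error. They proved that the global minimizer of this criterion is asymptotically optimal, and remarked that their proof does not need nesting. Their criterion, however, need not be convex, and their numerical weights come from the local solver `fmincon`. It is therefore natural to ask whether the optimality in their theorem can be attained by an efficient computation.

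This question does not arise in much of the model averaging literature. The Mallows and jackknife criteria lead to convex quadratic programs (Hansen 2007; Hansen and Racine 2012; Peng et al. 2023). Likelihood criteria for generalized linear models with canonical links are also convex (Zhang et al. 2016; Ando and Li 2017). Wan et al. (2025) gave a fast algorithm for general convex losses. Yu et al. (2024) allowed more general losses and accelerated the leave-one-out fits, but their optimality theory again concerns a global minimizer.

The closest computational results concern fitting a single neuron by least squares. That problem can have exponentially many local minima (Auer et al. 1996) and is NP-hard (Šíma 2002). Positive results cover correctly specified models (Mei et al. 2018) and, under distributional assumptions, constant-factor approximation (Diakonikolas et al. 2022) and approximation schemes for the rectified linear link (Diakonikolas et al. 2020). These results do not settle our question. Asymptotic optimality needs a loss ratio tending to one. Moreover, the inputs to our problem are not arbitrary, since they are quasi-likelihood fits to the same responses on orthogonal scores.

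We make three contributions, all for bounded responses and for true and pseudo-true linear predictors bounded by a constant $B$. First, for the logistic link we find the exact range of $B$ in which every local solution is guaranteed to be optimal. Second, for nested candidates we construct asymptotically optimal weights in polynomial time, for every $B$. This is the main result. Both guarantees use the conditions of Section 3. Third, beyond the range just mentioned and under standard complexity assumptions, we show that the second result cannot be extended to non-nested candidates or strengthened to a polynomial rate of convergence. Thus nesting, which the statistical theory does not need, decides whether optimality can be guaranteed in polynomial time.

Section 2 describes the model and the algorithm. Section 3 states the theory, Section 4 gives an example, and Section 5 concludes. The proofs are in Appendices A and B.

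## 2. Model Averaging and the Computation of Weights

### 2.1. The Model and the Cross-Validation Criterion

We observe non-random centered curves $X_i$ and independent responses $y_i=\mu_i+e_i$, where $\mathbf Ee_i=0$ and
$$\mu_i=g(\eta_i),\qquad \eta_i=\beta_0+\int\beta(t)X_i(t)\,dt,\qquad i=1,\dots,n.$$
The design and the parameters may depend on $n$. Scalar functions act on vectors coordinatewise.

The $m$th candidate model is a subspace $V_m\subset\mathbb R^n$, spanned by the constant vector and some of the FPCA score vectors. The candidates are *nested* if $V_1\subset\dots\subset V_M$. Given a variance function $\sigma^2$, let
$$\omega(t)=\frac{g'(t)}{\sigma^2(g(t))},\qquad q(y,t)=\int_0^t\{g(s)-y\}\omega(s)\,ds.$$
The fit $\hat\eta_m$ minimizes $\sum_iq(y_i,z_i)$ over $z\in V_m$. The pseudo-true predictor $\eta_m^\star$ minimizes the same sum with $\mu_i$ in place of $y_i$. The $i$th coordinate of the leave-one-out vector $\tilde\eta_m$ is the $i$th coordinate of the minimizer of $\sum_{j\ne i}q(y_j,z_j)$ over $V_m$.

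Let $H_n=\{w\in[0,1]^M:\sum_mw_m=1\}$. Write $\hat\eta(w)=\sum_mw_m\hat\eta_m$, and define $\tilde\eta(w)$ and $\eta^\star(w)$ in the same way. The criterion and the weights of Zhang and Zou (2020) are
$$CV(w)=\|y-g(\tilde\eta(w))\|^2,\qquad \hat w\in\arg\min_{w\in H_n}CV(w).$$
With $L_n(w)=\|\mu-g(\hat\eta(w))\|^2$, a sequence of weight vectors $w$ is *asymptotically optimal* if
$$L_n(w)\Big/\inf_{u\in H_n}L_n(u)\xrightarrow{p}1.$$

We call $w$ *stationary* on a convex set $\mathcal K\subset H_n$ if $w\in\mathcal K$ and
$$\nabla CV(w)^T(u-w)\ge-1/n\quad\text{for all }u\in\mathcal K.\tag{1}$$
Every local minimizer on $\mathcal K$ is stationary.

### 2.2. Weight Choice for Nested Candidates

For a positive integer $N$, define the norm
$$\|z\|_{(N)}=\max_{|D|\le N}\Big(\frac1N\sum_{i\in D}z_i^2\Big)^{1/2}.$$
It is bounded by both $\|z\|_\infty$ and $\|z\|/\sqrt N$. Fix a positive integer $k_n$. Carry out the following steps for each $k=1,\dots,k_n$ and each $N=1,2,4,\dots,2^{\lceil\log_2n\rceil}$.

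**Step 1.** Set $m_1=M$. Given $m_j$, let $m_{j+1}$ be the largest $m<m_j$ with $\|\tilde\eta_m-\tilde\eta_{m_j}\|_{(N)}>1/k$, or $0$ if there is none. Form the block $I_j=\{m_{j+1}+1,\dots,m_j\}$. Stop at the first index $j=J$ for which $m_{j+1}=0$ or $j=k^3$.

**Step 2.** For all nonnegative integers $c_1,\dots,c_J$ with sum at most $k^4$, form the cell
$$\mathcal K=\Big\{w\in H_n:\ \sum_{m\in I_j}w_m\ge c_j/k^4,\ \ j=1,\dots,J\Big\}.\tag{2}$$

**Step 3.** Find one stationary point on each cell.

The output $\check w$ is the point with the smallest value of $CV$ among all those found.

For Step 3 one may use the iteration of Frank and Wolfe (1956), from any starting point in the cell. At $w$, find $u\in\mathcal K$ minimizing $\nabla CV(w)^Tu$. Stop if (1) holds, and otherwise move to $w+n^{-3}(u-w)$. We allow at most $n^6$ moves.

The idea is as follows. Negative curvature of the loss comes only from badly predicted subjects, and their number is at most of the order of the optimal loss. When $N$ has that order, two weight vectors in the cell of the optimum predict these subjects almost equally, so the loss is almost convex between them. Nesting ensures that the number of blocks required does not depend on $M$ or $n$.

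## 3. Asymptotic Properties of Computed Weights

### 3.1. Notations and Conditions

Let
$$\widetilde L_n(w)=\|\mu-g(\tilde\eta(w))\|^2,\qquad R_n(w)=\|\mu-g(\eta^\star(w))\|^2,\qquad \xi_n=\inf_{w\in H_n}R_n(w).$$
Suprema over $w$ are taken over $H_n$. Let $p$ be the dimension of $V=V_1+\dots+V_M$. Let $h_i$ be the $i$th diagonal element of the orthogonal projection onto $V$, and let $h=\max_ih_i$.

**Condition 1.** *The responses lie in a fixed compact interval $\mathcal Y$. The link $g$ is twice continuously differentiable with $g'>0$. The function $\omega$ is positive and continuously differentiable, and $\partial_t^2q(y,t)>0$ on $\mathcal Y\times\mathbb R$.*

**Condition 2.** *We have $M\le n$, the vectors $\eta_m^\star$ exist, and $\|\eta\|_\infty\le B$ and $\max_m\|\eta_m^\star\|_\infty\le B$ for a constant $B$.*

**Condition 3.** *All $\hat\eta_m$ and $\tilde\eta_m$ exist with probability tending to one, and $\tau_n=\max_m\|\tilde\eta_m-\eta_m^\star\|_\infty=o_p(1)$.*

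**Condition 4.** *(i) $\sup_w|\widetilde L_n(w)/L_n(w)-1|=o_p(1)$.*
*(ii) $\sup_w|\langle e,\mu-g(\tilde\eta(w))\rangle|/L_n(w)=o_p(1)$.*
*(iii) $\sup_w\{1+R_n(w)\}/L_n(w)=O_p(1)$.*

Condition 1 covers logistic and probit regression, but excludes unbounded counts. Zhang and Zou (2020) also bound $\eta$. The bound on $\eta_m^\star$ in Condition 2 is an additional restriction when the dimension diverges.

Parts (i) and (ii) of Condition 4 are statements (A11) and (A12) of that paper, from which the optimality of $\hat w$ is deduced. Part (iii) follows from their Lemma A4 and $\xi_n\to\infty$. It does not require the squared bias to dominate the variance. The next result gives sufficient conditions in terms of the design.

**Proposition 1.** *Let $\delta_n=(p\log n)^{1/2}$. Assume Conditions 1 and 2, $h\delta_n^2\to0$ and $\delta_n^2/\xi_n\to0$. Then Conditions 3 and 4 hold. Moreover, for some constant $C$ and with probability tending to one, all $w\in H_n$ satisfy*
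$$|L_n(w)-R_n(w)|+|CV(w)-\|e\|^2-R_n(w)|\le C\delta_nR_n(w)^{1/2}.\tag{3}$$

**Proof.** See Appendix B.1. □

For the negative results we use a class in which the statistical problem is easy. Let $\mathcal P(B)$ consist of all sequences, with increasing sample sizes, of binary logistic problems with rational scores that satisfy Condition 2 and
$$\max(M,p)\le n^{1/10}\ \text{ and }\ h\le n^{-1/2}\ \text{ for large }n,\qquad \liminf\xi_n/n>0.$$
Conditions 1–4 hold on this class. By (3), every $w$ with $CV(w)\le CV(\hat w)+\sqrt n$ satisfies
$$L_n(w)\Big/\inf_{u\in H_n}L_n(u)=1+O_p(n^{-2/5}).\tag{4}$$

Finally, define
$$\kappa(u,t)=\partial_t^2\{g(t)-g(u)\}^2,\qquad B_*=2\log\frac{1+\sqrt5}2\approx0.962.$$

### 3.2. Main Results

**Theorem 1.** *(i) Under Conditions 1–4, every sequence of stationary points on $H_n$ is asymptotically optimal in each of the following cases:*

- *(a) $\kappa\ge0$ on $[-B,B]^2$. For the logistic link, this is equivalent to $B\le B_*$.*
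- *(b) $\inf_wL_n(w)=o_p(n)$, and $\sum_i\{\eta_i^\star(w)-\eta_i\}^4\le CR_n(w)^2/n$ for some constant $C$ and all $w\in H_n$.*

*(ii) For every $B>B_*$, there is a sequence in $\mathcal P(B)$ with two nested candidates of fixed dimensions for which the following holds. With probability tending to one, $w=(0,1)^T$ is a strict local minimizer of $CV$. Its loss ratio converges in probability to a constant larger than one.*

**Proof.** See Appendix B.2. □

Thus one run of a local solver is not always enough. For nested candidates, slightly more than $\log n$ suitably constrained runs are enough.

**Theorem 2.** *Assume Conditions 1–4 and let the candidates be nested. If $k_n\to\infty$, however slowly, then*
$$L_n(\check w)\Big/\inf_{w\in H_n}L_n(w)\xrightarrow{p}1,$$
*whichever stationary points are found in Step 3. Given any $a_n\to\infty$, one can choose $k_n\to\infty$ so that there are $O(a_n\log n)$ cells. With the iteration of Section 2.2, $\check w$ is then obtained from $y,\tilde\eta_1,\dots,\tilde\eta_M$ in $O(a_nMn^7\log n)$ arithmetic operations and evaluations of $g$ and $g'$.*

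**Proof.** See Appendix B.3. □

A *weight rule* is a possibly randomized algorithm that receives the scores, the responses and the list of candidates, and returns a vector in $H_n$.

**Theorem 3.** *Let $B>B_*$.*

*(i) Suppose that, for some $\theta>0$, a polynomial-time weight rule has loss ratio $1+O_p(n^{-\theta})$ on every nested sequence in $\mathcal P(B)$. Then $\mathrm{NP}\subset\mathrm{BPP}$. The same conclusion holds if such a rule minimizes $CV$ on these sequences to within $\sqrt n$, with probability tending to one.*

*(ii) Suppose that a polynomial-time weight rule is asymptotically optimal on every sequence in $\mathcal P(B)$, nested or not. Then there is a constant $C$ such that, for every fixed $k$, a randomized algorithm decides in time $O(\nu^C)$ whether a graph with $\nu$ vertices has a $k$-clique.*

**Proof.** See Appendix B.4. □

The conclusion of (ii) contradicts the randomized exponential time hypothesis. Indeed, three-colorability of a graph with $v$ vertices reduces to a $k$-clique problem with at most $k3^{\lceil v/k\rceil}$ vertices. See Impagliazzo et al. (2001) and Chen et al. (2006).

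**Remark 1.** *Conditions 3 and 4 are unaffected by coordinatewise errors of size $n^{-2}$ in $\tilde\eta_m$, and the tolerance in (1) may be doubled. Hence Theorem 2 needs the convex leave-one-out problems and the gradients only to inverse polynomial accuracy.*

**Remark 2.** *On $\mathcal P(B)$, any diverging exponent suffices without nesting. One can minimize $CV$ over the at most $M^{k_n}$ weight vectors whose entries are multiples of $1/k_n$. Sampling $k_n$ candidates from the optimal weights shows that this restriction costs $O_p(n/\sqrt{k_n})$ in loss. This is Maurey's argument (Pisier 1981). Its error is additive, whereas Theorem 2 controls the relative error even when the optimal loss is $o_p(n)$.*

**Remark 3.** *Theorem 3 concerns the choice of weights. It does not restrict estimators of $\mu$ that are not averages of the given candidates.*

## 4. A Numerical Example

The following calculation shows that a local minimizer can be worse than the optimum by an arbitrarily large factor when $B$ is large. Take the logistic link and a large integer $T$, and put $s=T^{-1/2}$ and $\delta=s\log T$. The smaller candidate contains two stratum indicators, and the larger one adds a covariate $x$. By Lemma A5, after centering $x$ within strata, these are nested FPCA models.

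**Table 1.** A design with a poor local minimizer.

| Stratum | Subjects | $x$ | $\mu$ | $\eta_2^\star$ |
|---|---|---|---|---|
| I | $T$ | $0$ | $(T+1)^{-1}-2s\delta/T$ | $-\log T$ |
| I | $1$ | $1$ | $1/2+2s\delta$ | $0$ |
| II | $1$ of each sign | $\pm s$ | $g(\pm\delta)\mp\delta$ | $\pm\delta$ |

The last column is pseudo-true because its residuals are orthogonal to both indicators and to $x$. Its loss is $\{2+o(1)\}\delta^2$. The smaller candidate fits the stratum means, which are $\{3/2+o(1)\}/T$ and $1/2$. Its loss tends to $1/4$.

Now move weight from the smaller candidate to the larger one. The initial derivative of the loss receives at least $3\delta^2/4$ from stratum II and $O(T^{-1}\log T)$ from stratum I. It is therefore positive for large $T$. So the smaller candidate is a strict local minimizer, with loss ratio at least $\{1+o(1)\}T/(8\log^2T)$.

For $T=10^4$, the two losses are about $0.261$ and $0.017$, and the derivative is about $0.005$. When the design is replicated, this local minimizer passes to $CV$ by the argument in Appendix B.2.

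## 5. Concluding Remarks

Under Conditions 1–4, asymptotic optimality can be attained in polynomial time for nested candidates, although the estimator used to define it is hard to compute. For non-nested logistic candidates with $B>B_*$, optimality itself is hard to guarantee.

Theorem 2 is a result about computational possibility. The number of cells grows very quickly with $k$, and we do not claim that the algorithm is practical as stated. Theorem 1(i) gives cases in which a single local solution is already justified. Unbounded responses and unbounded pseudo-true predictors remain to be studied.

## Appendix A. Lemmas and Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $g$, $\sigma^2$, $\mathcal Y$ and $B$, unless stated otherwise. We often use that $|g(t)-g(u)|/|t-u|$ and $\partial_t^2q(y,t)$ lie between such constants when $|t|,|u|\le B+1$ and $y\in\mathcal Y$.

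**Lemma A1.** *Let $\Phi$ be a twice continuously differentiable convex function on a Euclidean space. Suppose that $\|\nabla\Phi(z_0)\|\le a$, where $a>0$, and that $\nabla^2\Phi\ge cI$ on the ball of radius $3a/c$ about $z_0$. Then $\Phi$ has a unique minimizer, and it lies in this ball.*

**Proof of Lemma A1.** On the boundary of the ball, $\Phi-\Phi(z_0)\ge-3a^2/c+9a^2/(2c)>0$. Hence there is a local minimizer in the interior. It is global by convexity, and unique by strict convexity on the ball. □

Let $v$ minimize $\widetilde L_n$ over $H_n$, and put
$$\ell=\widetilde L_n(v),\qquad \zeta_n=\sup_w\frac{|CV(w)-\|e\|^2-\widetilde L_n(w)|}{\widetilde L_n(w)},\qquad Z_n=\sup_w\frac{1+R_n(w)}{\widetilde L_n(w)}.$$
We have $CV(w)=\|e\|^2+\widetilde L_n(w)+2\langle e,\mu-g(\tilde\eta(w))\rangle$. Condition 4 therefore gives $\zeta_n=o_p(1)$ and $1/\ell\le Z_n=O_p(1)$. It also shows that $w$ is asymptotically optimal whenever $\widetilde L_n(w)/\ell\xrightarrow{p}1$.

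**Lemma A2.** *Assume Conditions 1 and 2. There are positive constants $c_0,d_0$ and $C_1\ge1$ for which the following holds when $\tau_n\le1$ and $\zeta_n\le c_0$. Let $w$ be stationary on a convex set containing $v$, and define*
$$\Delta=\tilde\eta(v)-\tilde\eta(w),\qquad \kappa_i^-=\max_{0\le s\le1}\{-\kappa(\eta_i,\tilde\eta_i(w)+s\Delta_i)\}_+,$$
$$D=\{i:\max(|\tilde\eta_i(w)-\eta_i|,\,|\tilde\eta_i(v)-\eta_i|)>d_0\}.$$
*Then $\widetilde L_n(w)$, $\|\Delta\|^2$ and $|D|$ are at most $C_1(\ell+1)$. Moreover, $\kappa_i^-\le C\mathbf 1\{i\in D\}$ and*
$$\widetilde L_n(w)\le\ell+C(\zeta_n^{1/2}+n^{-1})(\ell+1)+\sum_i\kappa_i^-\Delta_i^2.\tag{A1}$$

**Proof of Lemma A2.** Put $S=\widetilde L_n(w)\ge\ell$, $a=\tilde\eta(w)-\eta$ and $a'=\tilde\eta(v)-\eta$. Then $cS\le\|a\|^2\le CS$, $\|a'\|^2\le C\ell$ and $\|\Delta\|^2\le CS$. For $s\in[0,1]$, let
$$\psi(s)=\widetilde L_n(w+s(v-w)),\qquad \chi(s)=CV(w+s(v-w))-\|e\|^2.$$
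Since $\psi\le CS$, we have $|\chi-\psi|\le C\zeta_nS$. Since the responses are bounded, $|\chi''|+|\psi''|\le C\|\Delta\|^2\le CS$. Taylor's formula for $\chi-\psi$ at $s=\zeta_n^{1/2}$ gives $|\chi'(0)-\psi'(0)|\le C\zeta_n^{1/2}S$. By (1),
$$\psi'(0)\ge-n^{-1}-C\zeta_n^{1/2}S.\tag{A2}$$
We next use monotonicity of the link, as is usual for a single neuron (see, e.g., Frei et al. 2020):
$$\psi'(0)=2\sum_i\{g(\eta_i+a_i)-g(\eta_i)\}g'(\eta_i+a_i)(a_i'-a_i)\le-cS+C(S\ell)^{1/2}.$$
For small $c_0$, the two bounds on $\psi'(0)$ imply $S\le C(\ell+1)$. Also $\psi''\ge-\sum_i\kappa_i^-\Delta_i^2$. Expanding $\ell=\psi(1)$ about $0$ and using (A2) gives (A1).

Finally, $\kappa(u,u)=2g'(u)^2>0$. By continuity, there is $d_0>0$ such that $\kappa(u,t)\ge0$ whenever $|u|\le B$ and $|t-u|\le d_0$. Thus $\kappa_i^-=0$ outside $D$, and $|D|\le(\|a\|^2+\|a'\|^2)/d_0^2$. □

The next lemma is the only place where nesting is used. Its second part says that a good average cannot put much weight on poor candidates, even though their errors may partly cancel. Define
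$$Q(z)=\sum_i\{q(\mu_i,z_i)-q(\mu_i,\eta_i)\},\qquad b_m=Q(\eta_m^\star)^{1/2}.$$

**Lemma A3.** *Assume Conditions 1 and 2 and let the candidates be nested. Then $b_1\ge\dots\ge b_M$, and*
$$\|\eta_l^\star-\eta_m^\star\|^2\le C(b_l^2-b_m^2),\qquad l<m.\tag{A3}$$
*Moreover, there is a constant $\alpha\in(0,1)$ such that, for all $w\in H_n$ and $x>0$,*
$$\sum_{m:\,b_m\ge x}w_m\le2\{R_n(w)^{1/2}/x\}^\alpha.\tag{A4}$$

**Proof of Lemma A3.** We have $Q(\eta)=0$ and $\nabla Q(\eta)=0$, and $cI\le\nabla^2Q\le CI$ on $[-B,B]^n$. Hence $cb_m\le\|\eta_m^\star-\eta\|\le Cb_m$. The vector
$$s_m=-\nabla Q(\eta_m^\star)=\{\mu-g(\eta_m^\star)\}\,\omega(\eta_m^\star)$$
is orthogonal to $V_m$. Since $\eta_l^\star\in V_m$ for $l<m$, expansion of $Q$ about $\eta_m^\star$ proves (A3) and the monotonicity of $b_m$.

Let $W(x)$ be the left side of (A4), and fix $\delta>R_n(w)^{1/2}$. Suppose that $W(x)>0$, and let $j$ be the last index with $b_j\ge x$. For $m\le j$, orthogonality and monotonicity of $g$ give
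$$\langle s_j,\eta-\eta_m^\star\rangle=\langle s_j,\eta-\eta_j^\star\rangle\ge cb_j^2.$$
For $m>j$, this inner product is at least $-Cb_jb_m$, because $\|s_j\|\le Cb_j$. Averaging over $m$ yields
$$cW(x)b_j^2-Cb_j\sum_{m>j}w_mb_m\le\langle s_j,\eta-\eta^\star(w)\rangle\le Cb_j\delta.$$
Thus, for some constant $A>0$ and all $x>0$,
$$xW(x)\le A\Big(\delta+\sum_{m:\,b_m<x}w_mb_m\Big).$$

We now use the hole-filling device of Widman (1971). Put
$$\mathcal I(x)=\delta+\int_0^xW(t)\,dt=\delta+xW(x)+\sum_{m:\,b_m<x}w_mb_m.$$
Adding $AxW(x)$ to both sides of the preceding inequality gives $xW(x)\le(1-\alpha)\mathcal I(x)$, with $\alpha=1/(1+A)$. Since $\mathcal I'=W$ almost everywhere, $x^{\alpha-1}\mathcal I(x)$ is nonincreasing. Also $\mathcal I(\delta)\le2\delta$. Therefore, for $x\ge\delta$,
$$W(x)\le\mathcal I(x)/x\le2(\delta/x)^\alpha.$$
The bound $W(x)\le2(\delta/x)^\alpha$ is trivial for $x<\delta$. Letting $\delta$ decrease to $R_n(w)^{1/2}$ completes the proof. □

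The negative results rest on the following construction. It shows that, once $B>B_*$, the loss of averaged logistic fits can imitate any quadratic polynomial.

**Lemma A4.** *Consider logistic regression with $B>B_*$. There are constants $\gamma,c,C>0$ with the following property. Let $f(\lambda)=\lambda^TF\lambda+2b^T\lambda$ on $\mathbb R^d$, where $F$ is symmetric and the entries of $F$ and $b$ are rational numbers in $[-1,1]$. Let $0<\epsilon\le c/d$ be rational.*

*One can construct in polynomial time a design with $n_0\le Cd^2$ subjects in two strata, rational means, and rational covariate vectors $x_1,\dots,x_d$ that are mutually orthogonal and centered in each stratum. For $S\subset\{1,\dots,d\}$, the model containing the stratum indicators and $\{x_j:j\in S\}$ has a pseudo-true predictor $\eta_S^\star$. The vectors $\eta$ and $\eta_S^\star$ are bounded by $B$ in every coordinate. For any probability weights $(w_S)$, with $\lambda=\sum_Sw_S\mathbf 1_S$,*
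$$\Big\|\mu-g\Big(\sum_Sw_S\eta_S^\star\Big)\Big\|^2=R_0+\gamma^2\epsilon^2f(\lambda)+O(d^2\epsilon^3).\tag{A5}$$
*Here $R_0$ does not depend on the weights, the remainder is uniform, and the left side is at least $cn_0$.*

**Proof of Lemma A4.** Choose a rational $\pi_0\in(g(-B),g(-B_*))$, and set
$$t_0=g^{-1}(\pi_0),\qquad g_1=g'(t_0)=\pi_0(1-\pi_0),\qquad g_2=g''(t_0)=g_1(1-2\pi_0).$$
Since $g'(B_*)=1/5$, we have $g_1<1-4g_1=(1-2\pi_0)^2$. Hence
$$0<g_1^2/g_2<1-2\pi_0.\tag{A6}$$

Let $U$ be the set of the $2d^2$ vectors in $\{-1,0,1\}^d$ with one or two nonzero entries. Put $a(u)=F_{jj}/2$ if $u$ has support $\{j\}$, and $a(u)=u_ju_lF_{jl}/4$ if $u$ has support $\{j,l\}$. The function $a$ is even, and
$$\sum_{u\in U}uu^T=(4d-2)I,\qquad\sum_{u\in U}a(u)uu^T=F.$$
Fix a small rational $\gamma\in(0,1)$, and define $\beta_1,\beta_2\in\mathbb R^d$ by
$$\beta_1+\gamma\beta_2=(g_1+\gamma^2/4)\mathbf 1,\qquad g_1\beta_1+\gamma\beta_2/4=-\gamma^2b/(4d-2).$$
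Since $g_1\ne1/4$, the solution exists and has bounded rational entries.

Let $z^0$ equal $t_0$ on stratum I and $0$ on stratum II. We set $\mu=g(z^0)+\varrho$, with subjects specified as follows.

- For each $u\in U$, stratum I has one subject with covariates $u$ and
$$\varrho=\{g_1^2+\gamma^2/16-\gamma^2a(u)\}/g_2+\epsilon\beta_1^Tu.$$
- Stratum I also has $T|U|$ subjects with covariates $0$. Their common value of $\varrho$ makes $\varrho$ sum to zero over the stratum.
- For each $u\in U$, stratum II has one subject with covariates $\gamma u$ and $\varrho=\epsilon\beta_2^Tu$.

By (A6), if $\gamma$ and then $c$ are small, the values of $\varrho$ in the first group lie in a fixed compact subinterval of $(0,1-2\pi_0)$. Choose the integer $T$ so that $\pi_0-1/T>g(-B)$. Then $\|\eta\|_\infty\le B$.

Let $X$ be the covariate matrix. Its columns are orthogonal and centered in each stratum. Put $\Gamma=\operatorname{diag}\{g'(z^0)\}$ and $K=\operatorname{diag}\{g'(z^0)^2-\varrho\,g''(z^0)\}$. Both $\varrho$ and $\Gamma\varrho$ are orthogonal to the stratum indicators. Odd functions sum to zero over $U$. Hence $X^T\Gamma X=(4d-2)(g_1+\gamma^2/4)I$ and
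$$X^T\varrho=\epsilon X^T\Gamma X\mathbf 1,\qquad X^T\Gamma\varrho=-\epsilon\gamma^2b,\qquad X^TKX=\gamma^2F.\tag{A7}$$

Each row of $X$ has absolute sum at most $2$. So the gradient of $Q$ at $z^0+\epsilon X\mathbf 1_S$ is $\epsilon\Gamma X\mathbf 1_S-\varrho$, up to $O(\epsilon^2)$ in each coordinate. By (A7), this leading term is orthogonal to model $S$. Lemma A1, applied on that model, gives
$$\|\eta_S^\star-z^0-\epsilon X\mathbf 1_S\|\le Cd\epsilon^2.$$
In particular, $\|\eta_S^\star-z^0\|_\infty\le C\epsilon$. For small $c$, this proves the bound on $\eta_S^\star$. It also proves the lower bound on the loss, by considering the first group of subjects.

Write $\sum_Sw_S\eta_S^\star=z^0+z$, where $z=\epsilon X\lambda+z'$. Then $z'$ lies in the full model, $\|z'\|\le Cd\epsilon^2$ and $\|z\|_\infty\le C\epsilon$. Taylor's formula gives
$$\|\mu-g(z^0+z)\|^2=\|\varrho\|^2-2\varrho^T\Gamma z+z^TKz+O(d^2\epsilon^3).$$
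By (A7), the projection of $\Gamma\varrho$ onto the full model has norm at most $\epsilon$. The linear term is therefore $2\gamma^2\epsilon^2b^T\lambda+O(d\epsilon^3)$. Since $\|X\lambda\|\le Cd$, the quadratic term is $\gamma^2\epsilon^2\lambda^TF\lambda+O(d^2\epsilon^3)$. This proves (A5) with $R_0=\|\varrho\|^2$. □

When $d=1$, the left side of (A5) is a function $\phi(\lambda)$ on $[0,1]$ with $\phi'''=O(\epsilon^3)$. The remainder in (A5) and its third derivative are then both $O(\epsilon^3)$. By Taylor's formula, so are its first two derivatives. Take $f(\lambda)=\lambda^2$ and $f(\lambda)=-\lambda^2+3\lambda/2$, with a small fixed $\epsilon$. We obtain two fixed designs $\mathcal D_+$ and $\mathcal D_-$ whose positive loss functions satisfy
$$\phi_+''>0,\qquad\phi_-''<0,\qquad\phi_-'(1)<0,\qquad\phi_-(1)>\phi_-(0).\tag{A8}$$

**Lemma A5.** *Consider $n_0$ subjects divided into strata, with nonzero covariate vectors that are mutually orthogonal and centered in each stratum. There are curves whose leading FPCA score vectors are contrasts between the strata, followed by positive multiples of the covariates in their given order. Every $\eta\in\mathbb R^{n_0}$ is the linear predictor of a GFLM for these curves. For rational covariates, rational scores can be constructed in polynomial time.*

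*If every subject is replicated $r$ times, then the pseudo-true predictors are replicated, their losses are multiplied by $r$, $p\le n_0$ and $h\le1/r$.*

**Proof of Lemma A5.** Take an orthogonal basis of the centered span of the stratum indicators, and append the covariates. Complete this list by Gram–Schmidt orthogonalization to a basis of the centered vectors in $\mathbb R^{n_0}$. Rescale by positive rationals so that the resulting vectors $z_j$ have strictly decreasing norms. For orthonormal functions $\rho_j$, let $X_i(t)=\sum_jz_{i,j}\rho_j(t)$.

The sample covariance operator is diagonal in the $\rho_j$, so the $z_j$ are the ordered score vectors. Together with the constant vector, they span $\mathbb R^{n_0}$. Replication multiplies the score equations and the losses by $r$. The space $V$ then consists of vectors that are constant over replicates, which gives the bounds on $p$ and $h$. □

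## Appendix B. Proofs of the Main Results

### Appendix B.1. Proof of Proposition 1

Every $z\in V$ satisfies $|z_i|\le h_i^{1/2}\|z\|$. At $\eta_m^\star$, the gradient of $\sum_iq(y_i,z_i)$ on $V_m$ is the projection of $-e\,\omega(\eta_m^\star)$. Apply Hoeffding's inequality to an orthonormal basis of each $V_m$; there are at most $n^2$ basis vectors in all. With probability tending to one, all these gradients have norm at most $C\delta_n$. Since $h\delta_n^2\to0$, Lemma A1 gives
$$\max_m\|\hat\eta_m-\eta_m^\star\|\le C\delta_n,\qquad\max_m\|\hat\eta_m-\eta_m^\star\|_\infty\le Ch^{1/2}\delta_n.$$

After deletion of subject $i$, the gradient at $\hat\eta_m$ has norm at most $Ch_i^{1/2}$, and the Hessian nearby is at least $c(1-h)I$. By Lemma A1, the fit moves by at most $Ch_i^{1/2}$, so its $i$th coordinate moves by at most $Ch_i$. This proves Condition 3. Since $\sum_ih_i=p$, we also have, for all $w$,
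$$\|\tilde\eta(w)-\hat\eta(w)\|_1\le Cp,\qquad\|\tilde\eta(w)-\hat\eta(w)\|^2\le Chp.$$
Consequently, $L_n(w)^{1/2}$ and $\widetilde L_n(w)^{1/2}$ are both within $C\delta_n$ of $R_n(w)^{1/2}$.

The set $\{z\in V:\|z\|_\infty\le B+1\}$ has a Euclidean $n^{-1/2}$-net with at most $(Cn)^p$ points. Apply Hoeffding's inequality on this net, and use $\|e\|\le C\sqrt n$ and $\delta_n^2\le\xi_n\le Cn$. With probability tending to one,
$$|\langle e,\mu-g(z)\rangle|\le C\delta_n\|\mu-g(z)\|+C$$
throughout the set. Taking $z=\hat\eta(w)$ and then passing to $\tilde\eta(w)$ gives
$$|\langle e,\mu-g(\tilde\eta(w))\rangle|\le C\delta_nL_n(w)^{1/2}+Cp.$$
As $\delta_n^2=o(\xi_n)$, these bounds prove (3) and Condition 4. □

### Appendix B.2. Proof of Theorem 1

*Part (i).* By (A1), it suffices to show that $\sum_i\kappa_i^-\Delta_i^2=o_p(\ell)$.

In case (a), all leave-one-out predictors lie in $[-B-\tau_n,B+\tau_n]$. Uniform continuity gives $\max_i\kappa_i^-=o_p(1)$, while $\|\Delta\|^2=O_p(\ell)$.

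For the logistic link, put $x=g(t)$. Then
$$\kappa(u,t)=2x(1-x)\big[x(1-x)-\{g(u)-x\}(1-2x)\big].$$
By symmetry, assume $x\le1/2$. The bracket is smallest at $u=B$, and it is then increasing in $x$. Its minimum over $[-B,B]^2$ is thus attained at $t=-B$ and equals $5g'(B)-1$. This is nonnegative exactly when $\cosh B\le3/2$, that is, when $B\le B_*$.

In case (b), suppose that $\tau_n\le d_0/2$. For each $i\in D$, either $\eta_i^\star(w)$ or $\eta_i^\star(v)$ differs from $\eta_i$ by more than $d_0/2$. The fourth-moment assumption gives
$$|D|\le C\{R_n(w)^2+R_n(v)^2\}/n=O_p(\ell^2/n)=o_p(\ell).$$
Since $\|\Delta\|_\infty\le2(B+1)$, the claim follows.

*Part (ii).* Replicate $\mathcal D_-$ a total of $r\to\infty$ times, and let $\lambda$ be the weight of the larger candidate. By Lemma A5, this sequence belongs to $\mathcal P(B)$ and $R_n=r\phi_-(\lambda)$. By (3), the function $CV-\|e\|^2-r\phi_-$ is uniformly $o_p(r)$. Its second derivative is uniformly $O_p(r)$, so its first derivative is uniformly $o_p(r)$.

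By (A8), the derivative of $CV$ at $\lambda=1$ is negative with probability tending to one. This endpoint is then a strict local minimizer. Since $\phi_-$ is concave, the loss ratio tends to $\phi_-(1)/\phi_-(0)>1$. □

### Appendix B.3. Proof of Theorem 2

Fix $k$, and take $n$ so large that $k\le k_n$. We work on the event that $\tau_n\le1/(4k)$ and $\zeta_n\le\min(c_0,1/2)$, whose probability tends to one.

Let $N$ be the least power of two that is at least $\min\{n,C_1(\ell+1)\}$. The algorithm tries this value. Since $\ell\le Cn$,
$$c(\ell+1)\le N\le C(\ell+1).$$
Consider the blocks formed for this pair $(k,N)$.

We first show that these blocks carry most of the weight of $v$. If they do not contain all candidates, then $J=k^3$ and $m_{J+1}\ge1$. For each $j\le J$, Step 1 gives
$$\|\eta_{m_{j+1}}^\star-\eta_{m_j}^\star\|\ge\sqrt N\,(1/k-2\tau_n)\ge\sqrt N/(2k).$$
Summing (A3) over $j$ yields $b_{m_{J+1}}^2\ge ckN$. Also $R_n(v)\le Z_n\ell\le CZ_nN$. Hence (A4) gives
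$$\sum_{m\le m_{J+1}}v_m\le C(Z_n/k)^{\alpha/2}.$$
This bound is trivial if the blocks contain all candidates.

Now take $c_j=\lfloor k^4\sum_{m\in I_j}v_m\rfloor$. The corresponding cell $\mathcal K$ contains $v$, and
$$\pi:=1-\sum_{j=1}^Jc_j/k^4\le1/k+C(Z_n/k)^{\alpha/2}.$$
The elements of $\mathcal K$ are exactly the vectors
$$\sum_{j=1}^J(c_j/k^4)u^{(j)}+\pi u^{(0)},\tag{A9}$$
where $u^{(0)},\dots,u^{(J)}\in H_n$ and $u^{(j)}$ is supported on $I_j$ for $j\ge1$. By Step 1, $\|\tilde\eta(u^{(j)})-\tilde\eta_{m_j}\|_{(N)}\le1/k$ for $j\ge1$. Therefore, every $w\in\mathcal K$ satisfies
$$\|\tilde\eta(v)-\tilde\eta(w)\|_{(N)}\le2/k+2(B+1)\pi.$$

Let $w$ be the stationary point found on $\mathcal K$. Lemma A2 gives $|D|\le N$, so
$$\sum_i\kappa_i^-\Delta_i^2\le CN\|\Delta\|_{(N)}^2\le C(\ell+1)\{k^{-2}+(Z_n/k)^\alpha\}.$$
Since $CV(\check w)\le CV(w)$, we have $(1-\zeta_n)\widetilde L_n(\check w)\le(1+\zeta_n)\widetilde L_n(w)$. Combining these bounds with (A1) and $1/\ell\le Z_n$ gives
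$$1\le\frac{\widetilde L_n(\check w)}{\ell}\le\frac{1+\zeta_n}{1-\zeta_n}\Big[1+C(1+Z_n)\big\{\zeta_n^{1/2}+n^{-1}+k^{-2}+(Z_n/k)^\alpha\big\}\Big].$$
Neither the constants nor $Z_n$ depend on $k$, and $Z_n=O_p(1)$. Letting $n\to\infty$ and then $k\to\infty$ proves asymptotic optimality.

It remains to count operations. The number of cells is at most
$$(2+\log_2n)\sum_{k\le k_n}(k^4+1)^{k^3},$$
which is $O(a_n\log n)$ if $k_n$ diverges slowly enough. Step 1 takes $O(Mn\log n)$ operations for each pair $(k,N)$. By (A9), a linear function is minimized over a cell by finding its smallest coefficient in each block and overall. Thus each Frank–Wolfe move costs $O(Mn)$ operations.

For termination we use the usual descent argument (see Lacoste-Julien 2016). When $\tau_n\le1$, both $CV$ and its second derivative along any segment in $H_n$ are $O(n)$. Each move therefore decreases $CV$ by at least $n^{-4}-Cn^{-5}$. With probability tending to one, (1) is reached on every cell in $O(n^5)$ moves, before the limit of $n^6$. That limit gives the stated bound on the work. □

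### Appendix B.4. Proof of Theorem 3

In both parts we construct a design from a graph, simulate the responses, and apply the weight rule. The means are rational, and simulating each to accuracy $n^{-2}$ changes the joint law by at most $1/n$ in total variation. We show that the reduction succeeds with probability tending to one along every sequence of graphs of increasing order. Applying this to the worst graph of each order gives uniform success. Finitely many small graphs can be handled directly.

*Part (i).* We may assume that $\theta\le2/5$. Let $G$ be a graph on $\{0,\dots,M-1\}$, with adjacency matrix $A$ and independence number $k_G$. Computing $k_G$ is NP-hard. The theorem of Motzkin and Straus (1965), applied to the complement of $G$, states that
$$\min_{w\in H_n}w^T(I+A)w=1/k_G.$$

Put $d=M-1$ and use the nested sets $S_m=\{1,\dots,m\}$, $0\le m\le d$. Then $\lambda_j=\sum_{m\ge j}w_m$, so $w_m=\lambda_m-\lambda_{m+1}$, where $\lambda_0=1$ and $\lambda_M=0$. Define
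$$f(\lambda)=\{w^T(I+A)w-1\}/2.$$
This polynomial has the form required by Lemma A4. Indeed, the entries of $F$ and $b$ are halves of second and first differences of a matrix with entries in $\{0,1\}$.

Apply that lemma with $\epsilon=M^{-5}$, and replicate the design $r=M^a$ times, where $a$ is an integer with $a\theta>14$. By Lemma A5, we obtain in polynomial time a sequence in $\mathcal P(B)$ whose candidates use the leading principal components.

Let $w$ be the output of the rule. By assumption and (3), $R_n(w)-\xi_n=O_p(n^{1-\theta})$. Since $n=rn_0$ and $n_0=O(M^2)$, (A5) gives
$$0\le w^T(I+A)w-1/k_G=O(M^{-3})+O_p(M^{12-a\theta})=o_p(M^{-2}).$$
Hence $k_G=\lceil1/\{w^T(I+A)w\}\rceil$ with probability tending to one. This proves the first assertion, and the second follows from (4).

*Part (ii).* We use the edge representation of cliques familiar from parameterized complexity (Fellows et al. 2009). The connection between approximation ratios tending to one and fixed-parameter algorithms goes back at least to Cesati and Trevisan (1997).

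Fix $k\ge2$, and let $G$ have at least one edge. By adding isolated vertices, we may identify its $\nu$ vertices with a vector space over $\mathbb F_2$. Introduce $k$ slots, one for each member of the desired clique. There is one candidate $(a,b,u,u')$ for each pair of slots $a<b$ and each ordered pair of adjacent vertices $u,u'$. We say that this candidate places $u$ in slot $a$ and $u'$ in slot $b$.

The design is a disjoint union of copies of $\mathcal D_+$ and $\mathcal D_-$. Each copy has its own two strata and its own covariate, extended by zero. Every candidate contains all stratum indicators. With an integer $\Lambda=\Lambda(k)$ chosen below, the copies are as follows.

- For each pair $a<b$, take $2\nu\Lambda$ copies of $\mathcal D_+$. A candidate contains their covariates exactly when its slots are $a,b$.
- For each slot $a$ and each of the $2\nu$ affine maps $\chi$ from the vertex space to $\mathbb F_2=\{0,1\}$, take one copy of $\mathcal D_-$. A candidate contains its covariate exactly when it places a vertex $u$ with $\chi(u)=1$ in slot $a$.

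For fixed $k$, there are $n_0=O(\nu)$ subjects and $M=O(\nu^2)$ candidates. Replicate the design $r=\nu^{30}$ times. By Lemma A5 and the positivity of $\phi_\pm$, the resulting sequence belongs to $\mathcal P(B)$. The construction and the weight rule take time $O(\nu^C)$, with an exponent that does not depend on $k$.

Given $w$, let $s_{ab}=s_{ba}$ be the weight of the candidates with slots $a,b$. Let $\pi_a(u)$ be the weight of those that place $u$ in slot $a$. Put
$$s_a=\sum_{b\ne a}s_{ab}=\sum_u\pi_a(u),\qquad\Omega_a=s_a^2-\sum_u\pi_a(u)^2,\qquad\lambda_{a,\chi}=\sum_u\pi_a(u)\chi(u).$$
The pseudo-true fitting problems separate over the copies. Hence
$$\frac{R_n(w)}{2\nu r}=\Lambda\sum_{a<b}\phi_+(s_{ab})+\sum_a\mathbf E_\chi\phi_-(\lambda_{a,\chi}),$$
where $\chi$ is uniformly distributed. Its values at distinct vertices are pairwise independent fair bits, so
$$\mathbf E_\chi\lambda_{a,\chi}=s_a/2,\qquad\mathbf E_\chi\{\lambda_{a,\chi}(s_a-\lambda_{a,\chi})\}=\Omega_a/4.$$
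By (A8), $\phi_-(\lambda)$ exceeds its chord on $[0,s_a]$ by at least $c\lambda(s_a-\lambda)$. It follows that
$$\frac{R_n(w)}{2\nu r}\ge\Psi(s)+c\sum_a\Omega_a,\tag{A10}$$
with equality if every $\Omega_a$ is zero, where
$$\Psi(s)=\Lambda\sum_{a<b}\phi_+(s_{ab})+\frac12\sum_a\{\phi_-(0)+\phi_-(s_a)\}.$$
Choose $\Lambda$ so large that $\Psi$ is strictly convex on the simplex of vectors $(s_{ab})$. This function does not depend on $G$ and is invariant under permutations of the slots. Its unique minimizer is therefore $s_{ab}=1/\binom k2$.

Suppose that $G$ has a $k$-clique. Assign its vertices to the slots and give equal weights to the corresponding $\binom k2$ candidates. Then every $\Omega_a$ vanishes, so $\xi_n=2\nu r\min\Psi$. By (3) and (A10), an asymptotically optimal output must satisfy
$$s_{ab}\xrightarrow{p}1\Big/\binom k2,\qquad s_a\xrightarrow{p}2/k,\qquad\Omega_a\xrightarrow{p}0.$$

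Let $u_a$ maximize $\pi_a$. Since $\Omega_a\ge s_a\{s_a-\pi_a(u_a)\}$, the weight of the candidates that place any other vertex in slot $a$ tends to zero. With probability tending to one, each $(a,b,u_a,u_b)$ is thus a candidate with positive weight. Hence $u_1,\dots,u_k$ form a clique.

The algorithm accepts exactly when these vertices form a clique, which it checks directly. It never accepts a graph without a $k$-clique. □

## References

Ando, Tomohiro, and Ker-Chau Li. 2017. A weight-relaxed model averaging approach for high-dimensional generalized linear models. *The Annals of Statistics* 45: 2654–79.

Auer, Peter, Mark Herbster, and Manfred K. Warmuth. 1996. Exponentially many local minima for single neurons. *Advances in Neural Information Processing Systems* 8: 316–22.

Cesati, Marco, and Luca Trevisan. 1997. On the efficiency of polynomial time approximation schemes. *Information Processing Letters* 64: 165–71.

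Chen, Jianer, Xiuzhen Huang, Iyad A. Kanj, and Ge Xia. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72: 1346–67.

Diakonikolas, Ilias, Surbhi Goel, Sushrut Karmalkar, Adam R. Klivans, and Mahdi Soltanolkotabi. 2020. Approximation schemes for ReLU regression. arXiv:2005.12844.

Diakonikolas, Ilias, Vasilis Kontonis, Christos Tzamos, and Nikos Zarifis. 2022. Learning a single neuron with adversarial label noise via gradient descent. arXiv:2206.08918.

Fellows, Michael R., Danny Hermelin, Frances Rosamond, and Stéphane Vialette. 2009. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science* 410: 53–61.

Frank, Marguerite, and Philip Wolfe. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3: 95–110.

Frei, Spencer, Yuan Cao, and Quanquan Gu. 2020. Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426.

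Hansen, Bruce E. 2007. Least squares model averaging. *Econometrica* 75: 1175–89.

Hansen, Bruce E., and Jeffrey S. Racine. 2012. Jackknife model averaging. *Journal of Econometrics* 167: 38–46.

Impagliazzo, Russell, Ramamohan Paturi, and Francis Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63: 512–30.

Lacoste-Julien, Simon. 2016. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

Mei, Song, Yu Bai, and Andrea Montanari. 2018. The landscape of empirical risk for nonconvex losses. *The Annals of Statistics* 46: 2747–74.

Motzkin, Theodore S., and Ernst G. Straus. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17: 533–40.

Peng, Jingfu, Yang Li, and Yuhong Yang. 2023. On optimality of Mallows model averaging. arXiv:2309.13239.

Pisier, Gilles. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

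Šíma, Jiří. 2002. Training a single sigmoidal neuron is hard. *Neural Computation* 14: 2709–28.

Wan, Zhengyan, Fang Fang, and Binyan Jiang. 2025. High-dimensional model averaging via cross-validation. arXiv:2506.08451.

Widman, Kjell-Ove. 1971. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* 5: 299–308.

Yu, Dalei, Xinyu Zhang, and Hua Liang. 2024. Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Zhang, Haili, and Guohua Zou. 2020. Cross-validation model averaging for generalized functional linear model. *Econometrics* 8: 7.

Zhang, Xinyu, Dalei Yu, Guohua Zou, and Hua Liang. 2016. Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association* 111: 1775–90.
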